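# Forgetting and Chaos in a Time-Varying Learning Rate for Discrete-Time Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimators of Cui, Gaudio and Annaswamy update a matrix of learning rates by a quadratic recursion with step $\lambda\in(0,1)$. This matrix is known to stay bounded and positive definite when the ratio $K$ of the upper to the lower bound on the information matrix satisfies $K<1+1/\lambda$. We ask whether it also forgets its initial value. It does so in every dimension when $K<1/\lambda$. For every $\lambda$, however, part of the boundedness range contains periodic data that make the learning rate chaotic. As $\lambda\to0$, the threshold for forgetting lies below $1+1/\lambda$ by $(\frac14+o(1))\lambda$ for one parameter, and by $(\frac1{16}+o(1))\lambda\log^2\lambda$ for eight or more. Thus the scalar recursion decides boundedness but does not decide forgetting. For the projected algorithm, we prove forgetting without any excitation, under a bound whose constant $2/3$ is optimal.

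## 1 Introduction

A recursive estimator with a time-varying gain contains two dynamical systems, one for the estimate and one for the gain. The second should forget its initial value. Otherwise a rounding error can persist or grow, and two estimators fed the same data can use different gains indefinitely. Error propagation of this kind is a classical topic for recursive least squares (RLS) [2]. For RLS with a forgetting factor and persistent excitation the answer is simple, since the inverse gain obeys a stable linear equation.

Cui, Gaudio and Annaswamy [1] proposed a different gain update, which is a matrix logistic map driven by the data. It can be viewed as a damped Schulz iteration [3] for the inverse of a moving matrix. It is also an explicit Euler step for the unprojected form of the continuous-time law in [4]. The inverse gain obeys a linear equation in continuous time, but not after discretization. Boundedness of the gain is proved in [1] by comparison with a scalar recursion. To our knowledge, its sensitivity to the initial value has not been studied. Later work such as [5, 6] concerns gains of RLS type.

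The closest results are contraction theorems for Riccati equations. They begin with Bougerol [7] for the Riemannian metric and Liverani and Wojtkowski [8] for Thompson's metric, and are developed in [9, 10, 11]. In particular, Gaubert and Qu [10] compute the contraction rate of a general order-preserving flow. These theorems concern dynamics that preserve the matrix order, which the update in [1] does not. Bounding the derivative in a state-dependent norm, as we do, is an approach used for Thompson's metric by Nussbaum [12]. For scalars, periodically forced logistic maps are studied in [13, 14]. Alternating two simple maps is known to be capable of producing chaos, an effect called the dynamic Parrondo paradox [15].

This paper treats both algorithms of [1], allowing the information matrices to vary arbitrarily fast and not to commute. For the first algorithm we prove contraction in every dimension and exhibit chaos inside the boundedness range. Our main result locates the threshold $K_N(\lambda)$ for forgetting with $N$ parameters:

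$$
1+\frac1\lambda-K_N(\lambda)\sim
\begin{cases}
\lambda/4, & N=1,\\[2pt]
(\lambda/16)\log^2\lambda, & N\ge 8,
\end{cases}
\qquad \lambda\to0 .
$$

For $2\le N\le7$ we show only that the threshold lies between these two values. For the second algorithm we show that forgetting needs no excitation.

Section 2 collects notation, and Section 3 states the problem. Section 4 derives the equations of error propagation. Sections 5 and 6 analyze the first and second algorithms. Examples appear in Section 7 and conclusions in Section 8.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_Z^2=\xi^\top Z\xi$ for $Z\succeq0$. For symmetric $U$ and $W\succ0$, let

$$|U|_W=\|W^{-1/2}UW^{-1/2}\|.$$

Then $|U|_W\le1$ if and only if $|\xi^\top U\xi|\le\|\xi\|_W^2$ for all $\xi$. A superscript $+$ marks the value after one time step. Unless stated otherwise, $O$, $o$ and $\sim$ refer to $\lambda\to0$ and are uniform in dimension, time and state.

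**Lemma 1** ([16, 17]). *Let $T$ be a continuous, piecewise monotone self-map of a compact interval. If the total variation of $T^k$ grows exponentially in $k$, then $T$ has positive topological entropy. So does every continuous self-map of the interval that is uniformly close enough to $T$. Every such map has infinitely many periodic orbits.*

## 3 Problem Formulation

For the regression $y_k=\phi_k^\top\theta_k^*$ with $\phi_k\in\mathbb R^N$, Algorithm 1 of [1] is

$$\theta_{k+1}=\theta_k-\frac{\lambda\kappa\Gamma_k\phi_k(\phi_k^\top\theta_k-y_k)}{1+\|\phi_k\|^2},\tag{1}$$

$$\Omega_k=(1-\lambda_\Omega)\Omega_{k-1}+\frac{\phi_k\phi_k^\top}{1+\|\phi_k\|^2},\tag{2}$$

$$\Gamma_k=\Gamma_{k-1}+\lambda(\Gamma_{k-1}-\kappa\Gamma_{k-1}\Omega_k\Gamma_{k-1}).\tag{3}$$

Here $\kappa>0$ and $\lambda,\lambda_\Omega\in(0,1)$, and our $\lambda$ is called $\lambda_\Gamma$ in [1]. Algorithm 2 follows each step (3) by lowering all eigenvalues above $\Gamma_{\max}$ to $\Gamma_{\max}$. Put $r=1+\lambda$ and

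$$F_B(X)=rX-XBX,\qquad g(x)=rx-\lambda x^2 .$$

**Assumption 1** (Algorithm 1). *$\Omega_{PE}I\preceq\Omega_k\preceq\Omega_{\max}I$ for all $k$, and $K=\Omega_{\max}/\Omega_{PE}$ satisfies $1<K<1+1/\lambda$.*

This is the setting of [1, Lemma 5]. With $X_k=\kappa\Omega_{PE}\Gamma_k$ and $B_k=\lambda\Omega_k/\Omega_{PE}$, the update becomes

$$X_k=F_{B_k}(X_{k-1}),\qquad \lambda I\preceq B_k\preceq bI,\qquad b=\lambda K<r.\tag{4}$$

**Assumption 2** (Algorithm 2). *$0\preceq\Omega_k\preceq\Omega_{\max}I$ for all $k$, and $b=\lambda\kappa\Gamma_{\max}\Omega_{\max}<r$.*

Let $\Pi$ truncate eigenvalues at $1$. With $X_k=\Gamma_k/\Gamma_{\max}$ and $B_k=\lambda\kappa\Gamma_{\max}\Omega_k$, the update becomes

$$X_k=\Pi\big(F_{B_k}(X_{k-1})\big),\qquad 0\preceq B_k\preceq bI.\tag{5}$$

In both cases $b<r$ is necessary for positivity, since $F_{bI}(I)=(r-b)I$. The convex set

$$\mathcal X=\{X:\underline x I\preceq X\preceq I\}$$

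is invariant whenever $0<\underline x<\min\{1,\lambda/b,r-b\}$. The lower bound follows from $F_B(X)\succeq rX-bX^2$ and concavity of $rx-bx^2$. For (4), the upper bound follows from $F_B(X)\preceq g(X)$ and $1-g(x)=(1-x)(1-\lambda x)$.

**Definition 1.** Recursion (4) or (5) *forgets* if, for each such $\underline x$, there are $M<\infty$ and $\vartheta<1$ with

$$\|X_k-Y_k\|\le M\vartheta^k\|X_0-Y_0\|$$

for any two solutions that start in $\mathcal X$ and are driven by the same admissible sequence $B_k$. We denote by $K_N(\lambda)$ the supremum of the values $K<1+1/\lambda$ for which (4) forgets in dimension $N$.

Forgetting is preserved when $K$ decreases. Block diagonal solutions show that $K_N$ is nonincreasing in $N$.

**Remark 1.** If the recursion forgets, periodic data produce a unique periodic gain, which attracts all solutions in $\mathcal X$. The larger initial values allowed in [1, Lemma 5] change nothing. Indeed, $g(x)-1\le(1-\lambda)(x-1)$ for $x\ge1$, so those solutions approach a set $\mathcal X$ uniformly. A fixed number of steps that contracts on $\mathcal X$ also contracts near it.

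**Remark 2.** Our sufficient conditions cover every regressor for which (2) satisfies the stated bounds. Necessity refers to all sequences within those bounds. If $N=1$, $1-\lambda_\Omega<1/K$ and $\Omega_{\max}<1$, every sequence in Assumption 1 comes from a bounded, persistently exciting regressor, as one sees by solving (2) for $\phi_k^2$. We do not claim that the matrix sequence in Lemma 5 comes from the rank-one filter (2).

## 4 Error Propagation in the Learning Rate

Consider (4), and define $\varepsilon>0$ by $\varepsilon^2=r/b-1$. This parameter measures the distance to loss of positivity:

$$1+\frac1\lambda-K=\frac{r\varepsilon^2}{\lambda(1+\varepsilon^2)}.\tag{6}$$

We use the variables

$$Z=X^{-1}-I,\quad E=I-X,\quad C=rB^{-1}-I,\quad H=(C+E)^{-1},\quad G=HX.$$

Then $Z\succeq0$, and $B$ is admissible exactly when $\varepsilon^2I\preceq C\preceq\lambda^{-1}I$. Let $U$ be an infinitesimal symmetric perturbation of $Z$, with the data held fixed. Since $\mathcal X$ is convex and $X\mapsto Z$ is bi-Lipschitz on it, forgetting is equivalent to uniform exponential decay of $U_k$.

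**Lemma 2.** *One step of (4) gives*

$$rZ^+=Z+H-\lambda I,\qquad rU^+=U-GUG^\top.\tag{7}$$

*For every $\xi\in\mathbb R^N$, with $\zeta=G^\top\xi$,*

$$r\|\xi\|_{Z^+}^2=\|\xi\|_Z^2+\|\zeta\|_Z^2-2\lambda\,\xi^\top Z\zeta+D,\tag{8}$$

*where*

$$D\ge r\|Z\zeta\|^2+\frac{\varepsilon^2}{1-\lambda\varepsilon^2}\,\|(I+rZ)\zeta-\lambda\xi\|^2 .\tag{9}$$

*Proof.* The Woodbury identity applied to $X^+=r\big(X-X(I+C)^{-1}X\big)$ gives $r(X^+)^{-1}=X^{-1}+H$. This is the first equation in (7). The perturbation of $E$ is $XUX$, which gives the second.

Let $y=H\xi$. Then $Ey=Z\zeta$, $y=\zeta+Z\zeta$ and $Cy=\xi-Z\zeta$. Hence

$$\xi^\top H\xi=y^\top Cy+\|\zeta\|_Z^2+\|Z\zeta\|^2,\qquad
\|\xi\|^2=\|Cy\|^2+2\xi^\top Z\zeta-\|Z\zeta\|^2 .$$

Substitution in (7) yields (8) with $D=r\|Z\zeta\|^2+y^\top(C-\lambda C^2)y$. The bounds on $C$ imply

$$C-\lambda C^2\succeq\frac{\varepsilon^2}{1-\lambda\varepsilon^2}(I-\lambda C)^2 .$$

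Since $(I-\lambda C)y=(I+rZ)\zeta-\lambda\xi$, we obtain (9). ∎

The cross term in (8) can be removed by a hyperbolic rotation.

**Lemma 3.** *Let $\tanh2\tau=\lambda$, $\hat\xi=\xi\cosh\tau-\zeta\sinh\tau$ and $\hat\zeta=\zeta\cosh\tau-\xi\sinh\tau$. Then*

$$r\,\xi^\top U^+\xi=\hat\xi^\top U\hat\xi-\hat\zeta^\top U\hat\zeta,\qquad
\|\hat\xi\|_Z^2+\|\hat\zeta\|_Z^2=\frac{r\|\xi\|_{Z^+}^2-D}{\sqrt{1-\lambda^2}}.\tag{10}$$

*In particular, if $Z\succ0$, then $Z^+\succ0$ and $|U^+|_{Z^+}\le(1-\lambda^2)^{-1/2}|U|_Z$.*

*Proof.* Expand the quadratic forms, and use (7), (8) and $\cosh2\tau=(1-\lambda^2)^{-1/2}$. The last assertions follow from $D\ge0$. ∎

When $Z$ and $C$ share an orthonormal eigenbasis, with eigenvalues $z_i$ and $c_i$, (7) reads

$$G_i=\frac1{z_i+c_i(1+z_i)},\qquad rz_i^+=z_i+(1+z_i)G_i-\lambda,\qquad rU_{ij}^+=(1-G_iG_j)U_{ij}.\tag{11}$$

Two choices of $c$ will recur. A *growth step*, $c=1/\lambda$, raises the gain and gives

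$$\frac{z^+}{z}=\frac{z+1-\lambda}{rz+1}\in[1-\lambda,\,1/r].\tag{12}$$

A *collapse step* uses $c=\varepsilon^2$. If $\varepsilon\to0$, $\lambda=O(\varepsilon)$ and $z\sim\varepsilon$, it gives

$$G\sim z^+\sim\frac1\varepsilon,\qquad
\frac{G^2z}{rz^+}=\frac{1+O(\varepsilon^2)}{(1+z)(1+\varepsilon^2+\varepsilon^2/z)}=1-2\varepsilon+o(\varepsilon).\tag{13}$$

## 5 Forgetting Analysis for Algorithm 1

We begin with an explicit condition valid for all $\lambda$ and $N$. We then locate the threshold, first for scalars and then for matrices.

### 5.1 Contraction in Every Dimension

**Theorem 1.** *If $K<1/\lambda$, then (4) forgets, with constants independent of $N$. More precisely, $W=Z+(1-b/r)I$ satisfies*

$$|U^+|_{W^+}\le\Big(1-\frac{\lambda(1-b)\underline x}{r^2}\Big)|U|_W\qquad\text{on }\mathcal X.$$

*Proof.* Let $\|\xi\|=1$, $\eta=1-b/r=\varepsilon^2/(1+\varepsilon^2)$ and $w=rZ\zeta-\lambda\xi$. By (9),

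$$D-2\lambda\xi^\top Z\zeta+\frac{\lambda^2}{r}\ge\frac{\|w\|^2}{r}+\frac{\varepsilon^2}{1-\lambda\varepsilon^2}\|\zeta+w\|^2\ge\eta\|\zeta\|^2 .$$

The last step is the Cauchy–Schwarz inequality, since $r+(1-\lambda\varepsilon^2)/\varepsilon^2=1/\eta$. From (8),

$$r\|\xi\|_{W^+}^2\ge\|\xi\|_W^2+\|\zeta\|_W^2+\lambda(1-b)/r .$$

If $|U|_W\le1$, then (7) gives $r|\xi^\top U^+\xi|\le\|\xi\|_W^2+\|\zeta\|_W^2$. The claim follows because $\eta I\preceq W\preceq\underline x^{-1}I$ throughout $\mathcal X$. ∎

### 5.2 The Scalar Case

**Theorem 2.** *Let $N=1$. If $\lambda\le1/2$ and $\varepsilon\ge1-\sqrt{1-\lambda}$, then (4) forgets. Moreover,*

$$K_1(\lambda)=1+\frac1\lambda-\Big(\frac14+o(1)\Big)\lambda .$$

*Proof.* Put $s=\lambda^2x(1-x)$. Direct calculation gives

$$g(x)(1-g(x))=x(1-x)\big(g'(x)-s\big),\qquad 1-\lambda g(x)=1-\lambda x-s.\tag{14}$$

*Sufficiency.* Let $\chi(z)=z+\lambda z/(z+1-\lambda)$, an increasing function. We claim that

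$$|1-G^2|\,\chi(z)\le r\chi(z^+),\tag{15}$$

with strict inequality when $G\ge1$.

For $G\le1$, the left side decreases in $G$ and the right side increases. It is therefore enough to check the growth step. In the variable $x$, (15) then reads $g'(x)h(x)\le h(g(x))$, where $h(x)=x^2\chi(z)=x(1-x)/(1-\lambda x)$. This follows from (14) and $g'(x)\ge1-\lambda x$.

For $G\ge1$, the bound $G\le1/(z+\varepsilon^2)$ gives

$$\frac{G\chi(z)}{1+z}\le\frac{z}{(z+\varepsilon^2)(z+1-\lambda)}\le\big(\varepsilon+\sqrt{1-\lambda}\big)^{-2}\le1 .$$

So the left side of (15) is at most $(1+z)(G-1/G)$. On the other hand, $rz^+\ge(1-\lambda)G$, and therefore

$$r\chi(z^+)>rz^++\lambda-\frac{\lambda(1-\lambda)}{z^+}\ge(1+z)G-\frac{\lambda r}{G}.$$

Since $\lambda r<1$, this proves the claim.

Now replace $\chi$ by $\chi+\sigma$. For small $\sigma>0$, (15) becomes strict on the whole compact set of admissible pairs $(z,G)$. Hence $|U|/(\chi(z)+\sigma)$ contracts by a uniform factor.

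*Necessity.* Let $\varepsilon=\alpha\lambda/2$ with fixed $\alpha\in(0,1)$. Start at $z=1/\varepsilon$. Apply growth steps while $z>\varepsilon$, apply one collapse step, and repeat. By (12), each collapse occurs at $z\sim\varepsilon$. By (11) and (13), it multiplies $|U|/z$ by $1-2\varepsilon+o(\varepsilon)$.

By (14), a growth step multiplies $|U|/z$ by

$$\frac{g'(x)}{g'(x)-s}\ge1+\frac\lambda r(x^+-x).$$

Between collapses, $x$ rises from $o(1)$ to $1-o(1)$. Each cycle thus multiplies $|U|/z$ by at least $1+(1-\alpha-o(1))\lambda>1$, and forgetting fails.

The critical value of $\varepsilon$ is therefore asymptotic to $\lambda/2$, and (6) gives the formula for $K_1$. ∎

For constant data, the scalar recursion is a logistic map with parameter $r<2$, and its solutions converge. Periodic data can produce very different behavior at every step size.

**Theorem 3.** *Fix $\lambda\in(0,1)$, and let $N=1$. For every $K<1+1/\lambda$ close enough to $1+1/\lambda$, there is a periodic sequence $\Omega_k\in\{\Omega_{PE},\Omega_{\max}\}$ for which the period map of (3) has positive topological entropy. In particular, the same data support infinitely many periodic gains.*

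*Proof.* In this proof $\lambda$ is fixed, and the implied constants depend on it. Let $n$ be large and suppose that $0<r-b\le(1-\lambda)^n$. Use $B=\lambda$ for $n$ steps and $B=b$ for one step. The period map is $f\circ g^n$, where $f(y)=y(r-by)$. For large $n$ we have $\max f=r^2/(4b)<1/2$, so this map preserves $(0,1/2]$.

Write $x=\frac12e^{-ns}$ with $s\ge0$, and let $T_n$ be the period map in the coordinate $s$. Put

$$\ell=\log r,\qquad \beta=-\log(1-\lambda)/\ell>1 .$$

The ratio in (12) is $r^{-1}(1+O(1/z))$ for $z\ge1$, and $(1-\lambda)(1+O(z))$ for $z\le1$. Since $z$ decreases geometrically, the logarithms of the error factors have a bounded sum. After the $n$ growth steps, uniformly in $s$,

$$|\log z_n|=nT(s)+O(1),\qquad T(s)=\max\{s-\ell,\ \beta(\ell-s)\}.$$

For $y=g^n(x)$ we have $1-y\ge(1-\lambda)^n/2\ge(r-b)/2$. Thus $f(y)$ is within constant factors of $y(1-y)=z_n/(1+z_n)^2$. It follows that $T_n=T+O(1/n)$ uniformly.

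Let $S=\beta\ell+1$. Then $T$ maps $[0,S]$ into $[0,S)$, and so does $T_n$ for large $n$. The slope of $T$ is $-\beta$ on $(0,\ell)$ and $1$ on $(\ell,S)$. Every orbit visits $[0,\ell]$ at least once in any $\lceil S/\ell\rceil$ consecutive steps. The variation of $T^k$ therefore grows exponentially, and Lemma 1 applies to $T_n$ for large $n$. ∎

### 5.3 The Matrix Case

The factor $(1-\lambda^2)^{-1/2}$ in Lemma 3 is approached by a perturbation that couples a very small eigenvalue of $Z$ to a very large one. A scalar has no such perturbation. The next two lemmas show, in effect, that this expansion can last for about $L/\lambda$ steps per collapse and no longer, where

$$L=\log(1/\lambda).$$

**Lemma 4.** *Fix $\alpha>1$, and let $\varepsilon=\alpha\lambda L/4$. For all sufficiently small $\lambda$, (4) forgets in every dimension.*

*Proof.* Fix $\alpha'\in(1,\alpha)$, and put $\gamma=\alpha'\lambda/2$. For $t\in[\lambda,L]$ define

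$$\mu_t=\gamma\log(L/t),\qquad W_t=(1+\mu_t)Z+\gamma tI .$$

Note that $0\le\mu_t\le\mu_\lambda\sim2\varepsilon\alpha'/\alpha$. We show that the norm $\max_t|U|_{W_t}$ contracts.

Suppose this norm is at most $1$. Fix a unit vector $\xi$, and put $q=\|\xi\|_{Z^+}^2$. Let $t$ be the point of $[\lambda,L]$ nearest to $q$. This choice minimizes $\|\xi\|^2_{W_t^+}$, and

$$r\|\xi\|_{W_t^+}^2=(1+\mu_t)rq+\gamma t+\tfrac12\alpha'\lambda^2t.\tag{16}$$

Let $P=\|Z\zeta\|^2+\varepsilon^2\|\zeta\|^2$. Then

$$2\varepsilon\|\zeta\|_Z^2\le P,\qquad \lambda^2L^2\|\zeta\|^2=O(P),\qquad D\ge(1-o(1))P-o(\lambda^3).\tag{17}$$

The last estimate follows from (9). Indeed, $\|(I+rZ)\zeta\|\ge\|\zeta\|$, so

$$\|(I+rZ)\zeta-\lambda\xi\|^2\ge(1-\sqrt\lambda)\|\zeta\|^2-\lambda^{3/2}.$$

We claim that

$$r|\xi^\top U^+\xi|\le(1+\mu_t)rq+\gamma t+\big(\tfrac12+o(1)\big)\lambda^2t-D+\mu_\lambda\|\zeta\|_Z^2+o(P).\tag{18}$$

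*Case 1: $q\ge L$.* Here $t=L$ and $\mu_t=0$. By (7) and (8),

$$r|\xi^\top U^+\xi|\le\|\xi\|_{W_L}^2+\|\zeta\|_{W_\lambda}^2
=rq+\gamma t-D+\mu_\lambda\|\zeta\|_Z^2+2\lambda\xi^\top Z\zeta+\gamma\lambda\|\zeta\|^2 .$$

We have $2\lambda\xi^\top Z\zeta\le\lambda^2\sqrt L+P/\sqrt L$ and $\gamma\lambda\|\zeta\|^2=o(P)$. This gives (18).

*Case 2: $q<L$.* Here $q\le t$. By (10), $r|\xi^\top U^+\xi|$ is at most $\|\hat\xi\|_{W_t}^2+\|\hat\zeta\|_{W_\lambda}^2$, and hence at most

$$(1+\mu_t)\frac{rq-D}{\sqrt{1-\lambda^2}}+\gamma t\|\hat\xi\|^2+\mu_\lambda\|\hat\zeta\|_Z^2+\gamma\lambda\|\hat\zeta\|^2 .$$

We bound the four terms using $\cosh\tau=1+O(\lambda^2)$ and $\sinh\tau\le\lambda$.

1. The first is at most $(1+\mu_t)rq-D+(\frac12+o(1))\lambda^2t$.
2. Since $2\|\zeta\|\le L^{-1/2}+L^{1/2}\|\zeta\|^2$, we have $\|\hat\xi\|^2\le1+O(\lambda L^{-1/2}+\lambda L^{1/2}\|\zeta\|^2)$. By (17) and $t\le L$, the second is at most $\gamma t+o(\lambda^2t)+o(P)$.
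3. By (8), $(1-\lambda^2)\|\xi\|_Z^2\le rq\le rt$. Hence $\|\hat\zeta\|_Z^2\le(1+O(\sqrt\lambda))\|\zeta\|_Z^2+O(\lambda^{3/2}t)$. The third is at most $\mu_\lambda\|\zeta\|_Z^2+o(P)+o(\lambda^2t)$.
4. The fourth is $O(\lambda^2\|\zeta\|^2+\lambda^4)=o(P)+o(\lambda^2t)$.

This proves (18). By (17), its last three terms sum to at most

$$-(1-\alpha'/\alpha-o(1))P+o(\lambda^3).$$

Compare (18) with (16), and use $t\ge\lambda$ and $\alpha'>1$. For some constant $c>0$ and all small $\lambda$,

$$|\xi^\top U^+\xi|\le\min_{s\in[\lambda,L]}\|\xi\|_{W_s^+}^2-c\lambda^3 .$$

For fixed $\lambda$ and $\underline x$, the matrices $W_s$ are bounded above and below on $\mathcal X$, independently of $N$. The norm therefore contracts by a uniform factor. ∎

**Lemma 5.** *Fix $\alpha\in(0,1)$, and let $\varepsilon=\alpha\lambda L/4$. For all sufficiently small $\lambda$, there is a solution of (4) with $N=8$ along which a perturbation $U_k$ grows exponentially.*

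*Proof.* We take $Z$ and $C$ block diagonal, with two blocks of size four. The perturbation $U$ has zero diagonal blocks. Superscripts $(1)$ and $(2)$ label the blocks, and statements without a superscript apply to each.

Call $(Z,U)$ *prepared* if the following two conditions hold.

- Each block of $Z$ has orthonormal eigenvectors $f_1,\dots,f_4$ whose eigenvalues $A,\nu_2,\nu_3,\nu_4$ are positive and satisfy
$$\frac1{2\varepsilon}\le A\le\frac2\varepsilon,\qquad\nu_2\le2\varepsilon,\qquad\nu_3\le2,\qquad\nu_4\le\frac2\lambda .$$
- The entries $U_{ij}=f_i^{(1)\top}Uf_j^{(2)}$ satisfy $U_{12}=U_{21}=U_{22}=U_{33}=0$.

The *amplitude* of a prepared state is $|U_{11}|/\sqrt{A^{(1)}A^{(2)}}$. We construct a cycle of fixed length that takes a prepared state to another one and multiplies the amplitude by at least a fixed factor greater than $1$. Repeating the cycle proves the lemma. By linearity, assume $U_{11}=\sqrt{A^{(1)}A^{(2)}}$.

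*Step 1: the data.* Let $n$ be the least integer with $\varepsilon r^n\ge L^2$. Then $n\sim L/\lambda$ and $n\lambda^2=O(\varepsilon)$. Put $z_0=\varepsilon r^n\in[L^2,2L^2]$.

In each plane $\mathcal P=\operatorname{span}(f_1,f_2)$, choose an orthonormal basis $\xi,\xi_\perp$ with $\|\xi\|_Z^2=z_0$ and $\xi^\top f_1>0$. This is possible because $\nu_2<z_0<A$. For the first $n$ steps, let $C$ have eigenvalue $1/\lambda$ on $\xi,f_3,f_4$, and eigenvalue $c$ on $\xi_\perp$. In block 1, take $c=1$ throughout. In block 2, take $c=1$ for the last $\lceil1/\lambda\rceil$ steps and $c=1/\lambda$ before them.

*Step 2: the reference solution.* The plane $\mathcal P$ stays invariant. In the basis $\xi,\xi_\perp$, write

$$Z=\begin{pmatrix}z&u\\u&v\end{pmatrix},\qquad \Delta=\det(I+Z),\qquad E_{11}=\frac{z(1+v)-u^2}{\Delta},\qquad E_{12}=\frac u\Delta .$$

Define $m$ by $mz=E_{11}-E_{12}^2/(c+E_{22})$. Then $0\le mz\le\min\{1,z\}$ and $H_{11}=(1/\lambda+mz)^{-1}$. By (7),

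$$rz^+=z\big(1-\lambda^2m+O(\lambda^3)\big),\qquad ru^+=u\Big(1-\frac1{\Delta\det(C+E)}\Big),\qquad rv^+=v+H_{22}-\lambda.\tag{19}$$

Both determinants are at least $1$. Also $H_{22}\le1$, and $H_{22}\ge1/2$ when $c=1$. Since $u_0^2\le z_0A$ and $v_0\le A\le1/\lambda$, we obtain for $k\le n$

$$z_k\sim z_0r^{-k},\qquad u_k^2/z_k\le2Ar^{-k},\qquad v_k\le1/\lambda.\tag{20}$$

Moreover, $v\ge1/(5\lambda)$ after any $\lceil1/\lambda\rceil$ consecutive steps with $c=1$.

All but $o(n)$ of the steps satisfy $L^3\le r^k\le1/(\varepsilon L)$. At these steps,

$$m^{(1)}=1-o(1),\qquad m^{(2)}=o(1).\tag{21}$$

Indeed, in block 1 we have $z=O(1/L)$, $v\ge1/(5\lambda)$ and $u^2/z=o(v)$. Thus $E_{11}\sim z$ and $E_{12}^2=o(z)$. In block 2, only growth steps have been applied, since $r^{n-k}\ge L^3$. So $f_1$ and $f_2$ are still eigenvectors, and

$$E_{11}\le(\xi^\top f_1)^2+\nu_2r^{-k}\le2\varepsilon z_0+2\varepsilon r^{-k}=o(z_k).$$

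*Step 3: expansion.* The compression of $U$ to $\mathcal P^{(1)}\oplus\mathcal P^{(2)}$ obeys (7) by itself. Let $M_k$ be the $2\times2$ off-diagonal block of $Z_k^{-1/2}U_kZ_k^{-1/2}$ on this subspace. Since the initial state is prepared, $\|M_0\|=1$. Lemma 3 then gives $\|M_k\|\le1+O(\varepsilon)$ for $k\le n$. Define

$$d_k=\frac{\xi^{(1)\top}U_k\,\xi^{(2)}}{\sqrt{z_k^{(1)}z_k^{(2)}}} .$$

Then $|d_k|\le\|M_k\|$ and $d_0\ge1-2\varepsilon/z_0=1-o(\varepsilon)$.

In each block, $y=H\xi$ and $\zeta=Xy$ satisfy

$$\|\zeta\|_Z^2\le y^\top Ey=H_{11}-y^\top Cy\le H_{11}-H_{11}^2/\lambda\le\lambda^2mz .$$

Combining this with (7) and (19),

$$d_{k+1}=(d_k-\rho_k)\Big(1+\tfrac12\lambda^2\big(m^{(1)}+m^{(2)}\big)+O(\lambda^3)\Big),\qquad|\rho_k|\le\lambda^2\sqrt{m^{(1)}m^{(2)}}\,\|M_k\|.$$

In particular $d_{k+1}-d_k=O(\lambda^2)$, so $d_k=1+O(\varepsilon)$ throughout. It follows that

$$d_{k+1}-d_k\ge\tfrac12\lambda^2\Big(\sqrt{m^{(1)}}-\sqrt{m^{(2)}}\Big)^2-o(\lambda^2).$$

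Summing and using (21),

$$d_n\ge1+\big(\tfrac12-o(1)\big)\lambda L=1+\big(2/\alpha-o(1)\big)\varepsilon.\tag{22}$$

*Step 4: passage to eigenvectors.* At time $n$, both blocks have $z\sim\varepsilon$ and $v\ge1/(5\lambda)$. By (20), $u^2/(zv)=O(\lambda/L^2)=o(\varepsilon)$.

Let $z_-$ be the smaller eigenvalue of $Z$ on $\mathcal P$, with unit eigenvector $w$ chosen so that $w^\top\xi\ge0$. We have $(z-z_-)(v-z_-)=u^2$, and $w$ is proportional to $(1,-u/(v-z_-))$. Hence $z_-/z$ and $w^\top\xi$ are both $1-o(\varepsilon)$. The unit vector $p=Z^{1/2}\xi/\sqrt z$ satisfies $p^\top w=\sqrt{z_-/z}\;w^\top\xi$. Thus $h=w-p$ has $\|h\|^2=o(\varepsilon)$ and $h^\top p=-\|h\|^2/2$.

Now $p^{(1)\top}M_np^{(2)}=d_n\ge1$ and $\|M_n\|\le1+O(\varepsilon)$. Therefore $M_np^{(2)}-p^{(1)}$ and $M_n^\top p^{(1)}-p^{(2)}$ have norm $O(\sqrt\varepsilon)$. Expanding in $h^{(1)}$ and $h^{(2)}$ gives

$$\frac{w^{(1)\top}U_nw^{(2)}}{\sqrt{z_-^{(1)}z_-^{(2)}}}=w^{(1)\top}M_nw^{(2)}=d_n+o(\varepsilon).\tag{23}$$

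*Step 5: collapse.* Let $w_\perp$ be the other eigenvector in $\mathcal P$. By (12), the eigenvalues on $f_3$ and $f_4$ have been multiplied by at most $r^{-n}\le\varepsilon/L^2$. Take one more step, with $C$ diagonal in the eigenbasis of $Z$, as in Table 1. There $\tilde G$ denotes the value of $G$ on $w$ in the other block.

| Direction | Eigenvalue before | Choice in (11) | Eigenvalue after | New name |
|---|---|---|---|---|
| $w$ | $\sim\varepsilon$ | $c=\varepsilon^2$ | $\sim1/\varepsilon$ | $f_1$ |
| $f_3$ | $o(\varepsilon)$ | $G=1/\tilde G$, so $c\sim1/\varepsilon$ | $\sim\varepsilon$ | $f_2$ |
| $f_4$ | $o(1)$ | $G=1$, so $c\sim1$ | $\sim1$ | $f_3$ |
| $w_\perp$ | $\le2/\lambda$ | $c=1/\lambda$ | $\le2/\lambda$ | $f_4$ |

*Table 1: The last step of a cycle.*

All four values of $c$ are admissible, because $\lambda=o(\varepsilon)$. By (11), the new entries $U_{12}$, $U_{21}$ and $U_{33}$ vanish, since $G_iG_j=1$ for each of them. The new $U_{22}$ is a multiple of the old $U_{33}$, so it also vanishes. The new state is therefore prepared. By (11), (13), (22) and (23), its amplitude is at least

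$$\big(1+(2/\alpha-o(1))\varepsilon\big)\big(1-2\varepsilon-o(\varepsilon)\big)\ge1+(1/\alpha-1)\varepsilon$$

for small $\lambda$. ∎

We can now state the main result.

**Theorem 4.** *Uniformly over $N\ge8$, as $\lambda\to0$,*

$$K_N(\lambda)=1+\frac1\lambda-\Big(\frac1{16}+o(1)\Big)\lambda\log^2\lambda .$$

*In particular, $K_N(\lambda)<K_1(\lambda)$ for all $N\ge8$ and all sufficiently small $\lambda$.*

*Proof.* Lemmas 4 and 5, together with monotonicity in $K$ and $N$, show that the critical value of $\varepsilon$ is $(1+o(1))\lambda L/4$. Apply (6), and compare with Theorem 2. ∎

**Remark 3.** When the data and both initial values are diagonal, (4) splits into scalar recursions and the threshold is $K_1$. The factor $\log^2\lambda$ is thus an effect of noncommutativity. The eigenvalue comparison of [1], which is exact for boundedness, cannot detect it.

## 6 Forgetting Analysis for Algorithm 2

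In (5) the data may vanish, so the variable $C$ is no longer available. We work instead with finite differences, which also avoids differentiating the projection.

**Theorem 5.** *If $b<2r/3$, then (5) forgets in every dimension, with no assumption of excitation. In the Frobenius norm the constants do not depend on $N$.*

*Conversely, let $n$ be the least integer with $r^n\ge3$. If $b>r-r^{1-n}$, then (5) does not forget in any dimension. The threshold therefore lies in $[\frac23+\frac23\lambda,\ \frac23+\lambda)$, and equals $2r/3$ whenever $r^n=3$.*

*Proof.* For $X,Y\succ0$ define

$$\Delta=X^{-1/2}(X-Y)Y^{-1/2},\qquad J=\|\Delta\|_F^2,\qquad R=\|X^{-1}-Y^{-1}\|_F .$$

The quantity $J$ is twice the Jeffreys divergence between centered Gaussians with covariances $X$ and $Y$.

We first treat the projection by a standard spectral argument [18]. If $X$ and $Y$ have orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$, then

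$$J=\sum_{i,j}(u_i^\top v_j)^2\Big(\frac{x_i}{y_j}+\frac{y_j}{x_i}-2\Big),\qquad
R^2=\sum_{i,j}(u_i^\top v_j)^2\Big(\frac1{x_i}-\frac1{y_j}\Big)^2 .$$

Truncation at $1$ increases no term of either sum. It remains to analyze $F_B$.

Let $X,Y\in\mathcal X$. Put $A_X=X^{1/2}BX^{1/2}/r$, and define $A_Y$ likewise. Then $F_B(X)=rX^{1/2}(I-A_X)X^{1/2}$ and

$$F_B(X)-F_B(Y)=rX^{1/2}\big(\Delta-A_X\Delta-\Delta A_Y\big)Y^{1/2}.\tag{24}$$

Write the eigenvalues of $A_X$ and $A_Y$ as $p_i/(1+p_i)$ and $q_j/(1+q_j)$. Then $0\le p_i,q_j\le\bar t$, where $\bar t=b/(r-b)<2$. Let $\Delta_{ij}$ be the entries of $\Delta$ between the two eigenbases, and put

$$t_{ij}=\sqrt{p_iq_j},\qquad Q=\sum_{i,j}t_{ij}\Delta_{ij}^2 .$$

By (24) and $(1+p_i)(1+q_j)\ge(1+t_{ij})^2$,

$$J^+\le\sum_{i,j}\frac{(1-t_{ij}^2)^2}{(1+p_i)(1+q_j)}\Delta_{ij}^2\le\sum_{i,j}(1-t_{ij})^2\Delta_{ij}^2\le J-(2-\bar t)Q.\tag{25}$$

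Multiplying (24) by $F_B(X)^{-1}$ on the left and $F_B(Y)^{-1}$ on the right gives

$$r\big(F_B(Y)^{-1}-F_B(X)^{-1}\big)=Y^{-1}-X^{-1}-X^{-1/2}\tilde\Delta Y^{-1/2},\qquad\tilde\Delta_{ij}=t_{ij}^2\Delta_{ij}.$$

Hence $rR^+\le R+\sqrt{8Q}/\underline x$, and Young's inequality yields

$$(R^+)^2\le\frac{R^2}{r}+\frac{8Q}{\lambda\underline x^2}.\tag{26}$$

Consider the Lyapunov function $V=J+\sigma R^2$ with $\sigma=(2-\bar t)\lambda\underline x^2/8$. Since $X,Y\preceq I$, we have $J\le R^2$. By (25) and (26),

$$V^+\le V-\frac{\lambda\sigma}{r}R^2\le\Big(1-\frac{\lambda\sigma}{r(1+\sigma)}\Big)V .$$

On $\mathcal X$, $V$ is comparable to $\|X-Y\|_F^2$ with constants independent of $N$. This proves forgetting.

For the converse it suffices to take $N=1$. Apply $B=b$ once and $B=0$ for the next $n-1$ steps, periodically. Where the projection is inactive, the period map is

$$x\mapsto r^{n-1}x(r-bx).\tag{27}$$

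It has the fixed point $x_*=(r-r^{1-n})/b<1$. The intermediate values are smaller than $x_*$, so the projection is inactive near this orbit. The multiplier is $2-r^n\le-1$, which rules out forgetting. Finally, $r^{n-1}<3$ gives $r-r^{1-n}<\frac23+\lambda$. ∎

**Remark 4.** On $\mathcal X$, (4) is a special case of (5) in which the projection never acts. Theorems 1, 3 and 5 therefore give, for all $N$ and all $\lambda\in(0,1)$,

$$\max\Big\{\frac1\lambda,\ \frac23\Big(1+\frac1\lambda\Big)\Big\}\le K_N(\lambda)<1+\frac1\lambda .$$

## 7 Numerical Examples

Both examples use $\lambda=0.4$, the step used in the simulations of [1]. They are illustrations and play no part in the proofs.

### 7.1 Example 1

For Algorithm 1, the gain is bounded when $K<3.5$. It forgets in every dimension when $K<2.5$ by Theorem 1, and for $N=1$ when $K\le3.33$ by Theorem 2.

Take $K=3.45$, with $\Omega_k=\Omega_{\max}$ once every eleven steps and $\Omega_k=\Omega_{PE}$ otherwise. To three decimals, the scalar recursion has the periodic solution

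$$0.903,\ 0.139,\ 0.187,\ 0.248,\ 0.322,\ 0.409,\ 0.506,\ 0.606,\ 0.702,\ 0.785,\ 0.853 .$$

Its multiplier is approximately $-1.10$. A small error in this gain grows by about ten percent per period.

### 7.2 Example 2

For Algorithm 2, positivity holds when $b<1.4$. By Theorem 5, forgetting holds when $b<14/15$ and fails when $b>1.036$.

Take $b=1.35$, with one nonzero $B_k$ every four steps. The projection never acts, and the substitution $s=bx/r$ turns (27) into $s\mapsto3.8416\,s(1-s)$. Since $3.8416>1+\sqrt8$, this logistic map has an orbit of period three, and hence orbits of every period [19].

## 8 Conclusions

Boundedness of the learning rate in [1] does not imply that it forgets its initial value. For the first algorithm, tightening $K<1+1/\lambda$ to $K<1/\lambda$ guarantees forgetting in every dimension, while the original range admits chaos for every step size. For small steps we determined the gap between the thresholds for boundedness and forgetting, including its leading constant, for one parameter and for eight or more. The two gaps differ by a factor of order $\log^2\lambda$. For the projected algorithm, forgetting holds without excitation on two thirds of the positivity range, and this fraction cannot be improved in general. The asymptotics for $2\le N\le7$ remain open, as does the matrix threshold for sequences generated by the rank-one filter (2).
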